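\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\begin{document}
\begin{frontmatter}

\title{Ultimate Boundedness of a Mirror Descent Fault Observer on Compact Operating Sets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the boundedness theorem of Taheri, Han, Chung, and Hadaegh for a neural fault observer whose output weights follow elastic net mirror descent laws with leakage. The assumptions are theirs: bounded disturbances and approximation errors, a contraction metric, and a compact set containing the state, its estimate, and the input. Because the potential is radial in each column, the weights can be controlled through their Euclidean norms. A weighted sum of three scalar inequalities then shows that the state and weight errors are uniformly ultimately bounded, and that the state error approaches a residual set exponentially. The argument needs neither a Bregman divergence nor a cancellation of cross terms, and it applies to all positive leakage rates. For large leakage rates, we also recover the original Lyapunov inequality. A scalar example shows that the residual set must in general depend on the compact set.
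\end{abstract}

\end{frontmatter}

\section{Introduction}
An observer that learns actuator and sensor faults online feeds its fault estimates back into its state estimate. Before it can be used for fault detection and identification, one needs to know that this loop does not make the learned weights drift without bound. \citet{taheri} proposed such an observer, with two neural networks whose last layers are updated by mirror descent. Their main stability result is the uniform ultimate boundedness (UUB) of the state and weight errors.

Stability proofs for adaptive schemes of this kind follow three broad routes. The first adds a parameter error term to a state Lyapunov function and cancels the cross terms by the choice of adaptive law. For mirror descent, the added term is a Bregman divergence \citep{lee,boffi,tang}. \citet{taheri} take this route, together with a contraction metric \citep{lohmiller}, and theirs is the only earlier proof of the theorem that we know. With output measurements, however, the cross terms need not cancel (see Remark~\ref{rem:cancel}).

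The second route dominates the cross terms by damping in the adaptive law, such as the leakage of \citet{ik}. \citet{abdollahi} used a damped law to analyze a neural observer without a strictly positive real condition. \citet{taghavifar} dominate an output matching defect by a term built from stored data.

The third route bounds the estimator separately and then studies its interconnection with the state error. For Euclidean gradient laws with leakage, the separate bound comes from completing a square \citep{is}. Combining the Lyapunov functions of subsystems is the standard small-gain method \citep{jiang}.

This paper follows the third route, and those two techniques are not new. Our observation is that they apply directly to the mirror descent observer. Each weight column is an eigenvector of the Hessian of its potential, so its norm evolves as under a gradient law with a bounded positive gain. Moreover, the sensor law does not contain the actuator weights, so the two laws can be treated in sequence.

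Under the assumptions of \citet{taheri}, which include a compact operating set, we obtain the following.
\begin{enumerate}
\item We prove UUB, with exponential convergence to a residual set, by adding three scalar inequalities. The expansion around ideal weights, the Bregman divergence, the cancellation step, and the lower bound on the leakage rates are all removed.
\item For large leakage rates, which is the case treated in the original theorem, we also derive the inequality stated there for the Bregman Lyapunov function.
\item For a constant metric and large leakage rates, we bound the ultimate state error by a multiple of the size of the faults and disturbance. Two examples show that neither condition can simply be dropped.
\end{enumerate}

\section{Problem Formulation}
\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_+=\max\{s,0\}$. The derivative of a matrix function $M$ in the direction $v$ is $\partial_vM$. Solutions are locally absolutely continuous, and differential inequalities hold almost everywhere. If $\dot Y\le-a_1Y+a_2$ with $a_1>0$ and $a_2\ge0$, then multiplying by $\exp(a_1t)$ and integrating gives
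\begin{equation}\label{e:comp}
Y(t)\le Y(0)\exp(-a_1t)+a_2/a_1 .
\end{equation}
The errors are UUB if they enter and remain in a fixed ball after a time that depends only on a bound for their initial values.

\subsection{System Model}
The plant is
\begin{align}\label{e:sys}
\dot x&=f(x)+g(x)u+g^{\mathrm f}(x)f_{\mathrm a}+d,\nonumber\\
y&=h(x)+f_{\mathrm s},
\end{align}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and smooth maps $f,g,g^{\mathrm f},h$. The signals $f_{\mathrm a}(t)\in\mathbb R^m$ and $f_{\mathrm s}(t)\in\mathbb R^p$ collect the actuator and sensor faults. The disturbance satisfies $\|d(t)\|\le\bar d$.

\subsection{Problem Statement}
Our target is the theorem ``Boundedness of Estimations'' of \citet[Section~4.4]{taheri}. It makes the three assumptions recalled below. It also takes the leakage rates large enough that the function $V$ in \eqref{e:V} satisfies
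\begin{equation}\label{e:target}
\dot V\le-\alpha_VV+\sigma
\end{equation}
for some unspecified positive constants $\alpha_V$ and $\sigma$. It concludes that the state and weight errors are UUB, and that the state error converges exponentially to a residual set of size $\sigma/\alpha_V$.

Theorem~\ref{thm:main} reaches these conclusions for all positive leakage rates, with a simpler function in place of $V$. Proposition~\ref{prop:V} proves \eqref{e:target} for $V$ itself when the rates are large. The isolability criterion in Section~3 of that paper is a separate statement of linear algebra and plays no role here.

\section{Boundedness of the Neural Observer}
\subsection{Observer and Assumptions}
The observer of \citet{taheri} is
\begin{align}\label{e:obs}
\dot{\hat x}&=f(\hat x)+g(\hat x)u+g(\hat x)W_{\mathrm a}^\top\phi_{\mathrm a}+Lr,\nonumber\\
r&=y-h(\hat x)-W_{\mathrm s}^\top\phi_{\mathrm s}.
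\end{align}
Here $L$ is a constant gain, and $W_{\mathrm a}\in\mathbb R^{n_{\mathrm a}\times m}$ and $W_{\mathrm s}\in\mathbb R^{n_{\mathrm s}\times p}$ are the adapted weights. The feature maps $\phi_{\mathrm a},\phi_{\mathrm s}$ are smooth and are evaluated at $(\hat x,u)$ unless stated otherwise.

\begin{assum}\label{as:nn}
There are constant matrices $W_{\mathrm a}^*,W_{\mathrm s}^*$ and constants $\bar\varepsilon_{\mathrm a},\bar\varepsilon_{\mathrm s}$ such that, at all times,
\begin{align*}
\|f_{\mathrm a}-W_{\mathrm a}^{*\top}\phi_{\mathrm a}(x,u)\|&\le\bar\varepsilon_{\mathrm a},\\
\|f_{\mathrm s}-W_{\mathrm s}^{*\top}\phi_{\mathrm s}(x,u)\|&\le\bar\varepsilon_{\mathrm s}.
\end{align*}
\end{assum}

\begin{assum}\label{as:con}
Let $F=f+gu-Lh$ and $A_{\mathrm L}=\partial F/\partial x$. There are constants $\lambda,\underline m,\bar m>0$ and a smooth symmetric $M(x)$ with $\underline mI\preceq M\preceq\bar mI$ such that, at every state and for the applied inputs,
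\begin{equation}\label{e:con}
\dot M+A_{\mathrm L}^\top M+MA_{\mathrm L}\preceq-2\lambda M.
\end{equation}
Here $\dot M=\partial_{f+gu}M$ is taken along the fault-free dynamics.
\end{assum}

\begin{assum}\label{as:comp}
The triple $(x(t),\hat x(t),u(t))$ lies in a fixed compact set $\mathcal K$ for all $t\ge0$.
\end{assum}

No bound on the adapted weights is assumed. The errors of interest are $e=x-\hat x$, $\tilde W_{\mathrm a}=W_{\mathrm a}^*-W_{\mathrm a}$, and $\tilde W_{\mathrm s}=W_{\mathrm s}^*-W_{\mathrm s}$. By Assumptions~\ref{as:nn} and~\ref{as:comp}, we can fix a constant $\delta$, common to all solutions considered, with
\[
\|f_{\mathrm a}\|+\|f_{\mathrm s}\|+\|d\|\le\delta .
\]

\subsection{Potential Function and Adaptive Laws}
Each column $w$ of $W_{\mathrm a}$ or $W_{\mathrm s}$ has its own gain $\gamma>0$ and scale $\xi>0$. Its elastic net potential is
\[
\psi(w)=\tfrac12\beta\xi\|w\|^2+\alpha\rho,\qquad \rho=\sqrt{\|w\|^2+\varepsilon},
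\]
where $\alpha,\beta,\varepsilon>0$. Let $K=\nabla^2\psi(w)$ and $z=g(\hat x)^\top M(\hat x)Lr$. The adaptive laws, with leakage rates $\sigma_{\mathrm a},\sigma_{\mathrm s}>0$, are
\begin{align}\label{e:law}
\dot w_{\mathrm a,i}&=-\gamma_{\mathrm a,i}K_{\mathrm a,i}^{-1}\phi_{\mathrm a}z_i-\sigma_{\mathrm a}w_{\mathrm a,i},\nonumber\\
\dot w_{\mathrm s,j}&=\gamma_{\mathrm s,j}K_{\mathrm s,j}^{-1}\phi_{\mathrm s}r_j-\sigma_{\mathrm s}w_{\mathrm s,j}.
\end{align}
Since $K=\beta\xi I+(\alpha/\rho)(I-ww^\top/\rho^2)$, we have $Kw=(\beta\xi+\alpha\varepsilon/\rho^3)w$. Hence, for a scalar $\eta=\eta(w)$,
\begin{equation}\label{e:radial}
\gamma\,w^\top K^{-1}=\eta\,w^\top,\qquad 0<\eta\le\gamma/(\beta\xi).
\end{equation}
Theorem~\ref{thm:main} uses no other property of the potential.

\subsection{Exponential Convergence and Ultimate Boundedness}
We follow the three quantities
\[
N_{\mathrm s}=\|W_{\mathrm s}\|_F^2,\quad N_{\mathrm a}=\|W_{\mathrm a}\|_F^2,\quad E=e^\top M(\hat x)e,
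\]
and let $\bar E$ be the maximum of $E$ on $\mathcal K$.

Call a constant \emph{structural} if it depends only on $\mathcal K$, the given maps, the constants in Assumption~\ref{as:con}, and the design parameters other than $\sigma_{\mathrm a},\sigma_{\mathrm s}$. We write $P\lesssim Q$ if $P\le cQ$ for a structural $c>0$. Smooth maps and their derivatives are bounded on a ball containing $\mathcal K$. Thus $b:=y-h(\hat x)=h(x)-h(\hat x)+f_{\mathrm s}$ and $r=b-W_{\mathrm s}^\top\phi_{\mathrm s}$ satisfy
\begin{equation}\label{e:br}
\|b\|^2\lesssim E+\delta^2,\qquad \|r\|^2\lesssim N_{\mathrm s}+E+\delta^2 ,
\end{equation}
and $\|z\|\lesssim\|r\|$.

\begin{lem}\label{lem:three}
Under Assumptions~\ref{as:nn}--\ref{as:comp}, there are structural constants $c>0$ and $\chi\ge0$ such that
\begin{align}
\dot N_{\mathrm s}&\le-2\sigma_{\mathrm s}N_{\mathrm s}+c(E+\delta^2),\label{e:S}\\
\dot N_{\mathrm a}&\le-\sigma_{\mathrm a}N_{\mathrm a}+(c/\sigma_{\mathrm a})(N_{\mathrm s}+E+\delta^2),\label{e:A}\\
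\dot E&\le-\lambda E+\chi E^{3/2}+c(N_{\mathrm a}+N_{\mathrm s}+\delta^2).\label{e:E}
\end{align}
If $M$ is constant, one may take $\chi=0$.
\end{lem}

\begin{pf}
\textbf{Sensor weights:} Let $w=w_{\mathrm s,j}$ and $q=w^\top\phi_{\mathrm s}$, so that $r_j=b_j-q$. By \eqref{e:law} and \eqref{e:radial},
\[
\tfrac{d}{dt}\|w\|^2+2\sigma_{\mathrm s}\|w\|^2=2\eta\,q(b_j-q)\le\tfrac12\eta\,b_j^2 .
\]
Summing over $j$ and using \eqref{e:br} gives \eqref{e:S}.

\textbf{Actuator weights:} Likewise, for a structural $c_1$,
\begin{align*}
\dot N_{\mathrm a}+2\sigma_{\mathrm a}N_{\mathrm a}&=-2\sum\nolimits_i\eta_i\,(w_{\mathrm a,i}^\top\phi_{\mathrm a})z_i\\
&\le2c_1\sqrt{N_{\mathrm a}}\,\|r\|\le\sigma_{\mathrm a}N_{\mathrm a}+c_1^2\|r\|^2/\sigma_{\mathrm a}.
\end{align*}
Now \eqref{e:br} gives \eqref{e:A}.

\textbf{State error:} Put $\omega=(N_{\mathrm a}+N_{\mathrm s}+\delta^2)^{1/2}$. Subtracting \eqref{e:obs} from \eqref{e:sys} gives $\dot e=F(x)-F(\hat x)+\Delta$, where
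\[
\Delta=g^{\mathrm f}(x)f_{\mathrm a}+d-Lf_{\mathrm s}-g(\hat x)W_{\mathrm a}^\top\phi_{\mathrm a}+LW_{\mathrm s}^\top\phi_{\mathrm s}
\]
has $\|\Delta\|\lesssim\omega$. By Taylor's theorem,
\[
\|\dot e-A_{\mathrm L}(\hat x)e\|\lesssim\|e\|^2+\omega .
\]
Also, $\frac{d}{dt}M(\hat x)=\dot M+\partial_vM$, where $v=g(\hat x)W_{\mathrm a}^\top\phi_{\mathrm a}+Lr$ has $\|v\|\lesssim\|e\|+\omega$. Applying \eqref{e:con} at $\hat x$, and then $\|e\|\lesssim1$, we find
\begin{align*}
\dot E+2\lambda E&\le2e^\top M(\dot e-A_{\mathrm L}e)+e^\top(\partial_vM)e\\
&\lesssim E^{3/2}+\sqrt E\,\omega .
\end{align*}
Young's inequality $c_2\sqrt E\,\omega\le\lambda E+c_2^2\omega^2/(4\lambda)$ yields \eqref{e:E}.

If $M$ is constant, integrating \eqref{e:con} along the segment from $\hat x$ to $x$ gives $2e^\top M(F(x)-F(\hat x))\le-2\lambda E$. Then $\dot E+2\lambda E\le2e^\top M\Delta$, and the term $E^{3/2}$ is absent. \qed
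\end{pf}

It remains to add the three inequalities, with multipliers chosen so that the weight terms stay negative. Set
\begin{gather*}
\theta_{\mathrm a}=\frac{2c}{\sigma_{\mathrm a}},\quad
\theta_{\mathrm s}=\frac{c}{\sigma_{\mathrm s}}\Big(1+\frac{\theta_{\mathrm a}}{\sigma_{\mathrm a}}\Big),\quad
\kappa=c\Big(\frac{\theta_{\mathrm a}}{\sigma_{\mathrm a}}+\theta_{\mathrm s}\Big),\\
U=E+\theta_{\mathrm a}N_{\mathrm a}+\theta_{\mathrm s}N_{\mathrm s}.
\end{gather*}

\begin{thm}[Ultimate Boundedness]\label{thm:main}
Let Assumptions \ref{as:nn}--\ref{as:comp} hold for \eqref{e:sys}, \eqref{e:obs}, and \eqref{e:law}, with any $\sigma_{\mathrm a},\sigma_{\mathrm s}>0$. Then $\dot U\le-\alpha_UU+\sigma_U$, where
\begin{align}
\alpha_U&=\tfrac12\min\{\lambda,\sigma_{\mathrm a},\sigma_{\mathrm s}\},\nonumber\\
\sigma_U&=(c+\kappa)\delta^2+\bar E\big(\kappa+\chi\bar E^{1/2}-\tfrac\lambda2\big)_+ .\label{e:res}
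\end{align}
The errors $e,\tilde W_{\mathrm a},\tilde W_{\mathrm s}$ are UUB, and $e$ converges exponentially to a residual set:
\begin{equation}\label{e:final}
\underline m\|e(t)\|^2\le U(t)\le U(0)\exp(-\alpha_Ut)+\sigma_U/\alpha_U .
\end{equation}
\end{thm}

\begin{pf}
Adding \eqref{e:E}, $\theta_{\mathrm a}$ times \eqref{e:A}, and $\theta_{\mathrm s}$ times \eqref{e:S} gives
\begin{align*}
\dot U\le{}&-\tfrac\lambda2E-\tfrac12\sigma_{\mathrm a}\theta_{\mathrm a}N_{\mathrm a}-\sigma_{\mathrm s}\theta_{\mathrm s}N_{\mathrm s}\\
&+(c+\kappa)\delta^2+E\big(\kappa+\chi E^{1/2}-\tfrac\lambda2\big).
\end{align*}
The first line is at most $-\alpha_UU$. The second is at most $\sigma_U$, since $E\le\bar E$. Thus \eqref{e:comp} gives \eqref{e:final}. Finally,
\[
\|\tilde W_{\mathrm a}\|_F\le\|W_{\mathrm a}^*\|_F+\sqrt{U/\theta_{\mathrm a}},
\]
and similarly for $\tilde W_{\mathrm s}$. The constants do not depend on the solution, and bounded initial errors give a bounded $U(0)$. Hence all three errors are UUB. \qed
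\end{pf}

\begin{rem}\label{rem:size}
Assumption~\ref{as:comp} already bounds $e$, here as in the original theorem, so for the state error it is the size of the residual set that matters. If $\kappa+\chi\bar E^{1/2}\le\lambda/2$ and $\sigma_{\mathrm a},\sigma_{\mathrm s}\ge\lambda$, then \eqref{e:final} implies
\begin{equation}\label{e:sharp}
\underline m\|e(t)\|^2\le U(0)\exp(-\lambda t/2)+(1+2c/\lambda)\,\delta^2 .
\end{equation}
Since $\kappa\to0$ as $\min\{\sigma_{\mathrm a},\sigma_{\mathrm s}\}\to\infty$, this applies for large leakage rates whenever $\chi\bar E^{1/2}<\lambda/2$, and in particular whenever $M$ is constant. The residual depends on the size of the faults, as the original one does through the ideal weights. Neither result asserts that the fault estimates converge to the faults.
\end{rem}

\subsection{Relation to the Bregman Lyapunov Function}
The proof of boundedness is now complete. To recover the original formulation as well, let $\tilde w=w^*-w$ and
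\[
D_\psi(w^*\|w)=\psi(w^*)-\psi(w)-\nabla\psi(w)^\top\tilde w .
\]
The function used by \citet{taheri} is
\begin{equation}\label{e:V}
V=\tfrac12E+B,\qquad B=\sum\nolimits_w\gamma^{-1}D_\psi(w^*\|w),
\end{equation}
where the sum runs over the columns of both weight matrices. Write $\underline\sigma=\min\{\sigma_{\mathrm a},\sigma_{\mathrm s}\}$ and $\Theta=\sigma_{\mathrm a}\|W_{\mathrm a}^*\|_F^2+\sigma_{\mathrm s}\|W_{\mathrm s}^*\|_F^2$. We combine \eqref{e:E} with domination by damping, the second route of the Introduction.

\begin{prop}\label{prop:V}
Under Assumptions~\ref{as:nn}--\ref{as:comp}, there are structural constants $\sigma_0,C$ such that, for $\underline\sigma\ge\sigma_0$, inequality \eqref{e:target} holds with $\alpha_V=\lambda/2$ and
\[
\sigma=C(\delta^2+\Theta)+\tfrac12\bar E\big(\chi\bar E^{1/2}-\tfrac\lambda4\big)_+ .
\]
For this pair, and any other pair $\alpha_V>0$, $\sigma\ge0$ satisfying \eqref{e:target},
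\[
\tfrac12\underline m\|e(t)\|^2\le V(t)\le V(0)\exp(-\alpha_Vt)+\sigma/\alpha_V .
\]
\end{prop}

\begin{pf}
The formula for $K$ gives $\beta\xi I\preceq K\preceq(\beta\xi+\alpha/\sqrt\varepsilon)I$, so $\|\tilde w\|^2\lesssim D_\psi(w^*\|w)\lesssim\|\tilde w\|^2$. Substitute \eqref{e:law} into $\frac{d}{dt}D_\psi(w^*\|w)=-\tilde w^\top K\dot w$. The terms containing $z$ and $r$ contribute at most a structural multiple of $\sqrt B\,\|r\|$ to $\dot B$. The leakage in a column contributes its rate times $\gamma^{-1}\tilde w^\top Kw$, where
\[
2\tilde w^\top Kw=w^{*\top}Kw^*-\tilde w^\top K\tilde w-w^\top Kw .
\]
By \eqref{e:br} and Young's inequality, there are therefore structural $k,C_1>0$ with
\begin{align*}
\dot B\le{}&\tfrac\lambda8(N_{\mathrm s}+E+\delta^2)+C_1(B+\Theta)\\
&-k\underline\sigma(B+N_{\mathrm a}+N_{\mathrm s}).
\end{align*}
Adding half of \eqref{e:E} and putting $C=C_1+c/2+\lambda/8$ gives
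\begin{align*}
\dot V\le{}&-\tfrac\lambda4E-(k\underline\sigma-C)(B+N_{\mathrm a}+N_{\mathrm s})\\
&+C(\delta^2+\Theta)+\tfrac12E\big(\chi E^{1/2}-\tfrac\lambda4\big).
\end{align*}
Take $\sigma_0=(C+\lambda/2)/k$ to obtain \eqref{e:target}. The last assertion follows from \eqref{e:comp} and $B\ge0$. \qed
\end{pf}

\begin{rem}\label{rem:cancel}
The original derivation of \eqref{e:target} uses the relation
\[
-e^\top ML\tilde W_{\mathrm s}^\top\phi_{\mathrm s}=r^\top\tilde W_{\mathrm s}^\top\phi_{\mathrm s}+O(\|e\|^2).
\]
At $e=0$ and with no approximation error, $r=\tilde W_{\mathrm s}^\top\phi_{\mathrm s}$, so the relation would force $\tilde W_{\mathrm s}^\top\phi_{\mathrm s}=0$. It therefore fails in general, and Proposition~\ref{prop:V} shows that it is not needed.

That derivation also applies \eqref{e:con} along the observer trajectory, with $\dot M$ read as $\frac{d}{dt}M(\hat x)$. If Assumption~\ref{as:con} is understood in this way, the proof of \eqref{e:E} only loses the term $\partial_vM$. Theorem~\ref{thm:main} and Proposition~\ref{prop:V} thus hold under either reading.
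\end{rem}

\section{Analytical Case Study}
Two scalar examples show why \eqref{e:res} needs a term that persists when $\delta=0$. In both, $f(x)=-x$, $g=g^{\mathrm f}=L=1$, and $u=0$. There are no faults or disturbances, the ideal weights are zero, and $x\equiv0$.

First, take $h(x)=-2x\sin x$, $\phi_{\mathrm a}=\phi_{\mathrm s}=2\sin\hat x-1$, and
\[
M(x)=\exp\Big(4\sin x+4\int_0^x\frac{\sin s}{s}\,ds\Big).
\]
This metric is smooth and lies between two positive constants. Since $\dot M=-xM'=2h'M$ and $A_{\mathrm L}=-1-h'$, condition \eqref{e:con} holds with $\lambda=1$. For each integer $\ell\ge0$, the point
\[
\hat x=5\pi/6+2\pi\ell,\qquad W_{\mathrm a}=W_{\mathrm s}=0
\]
is an equilibrium of \eqref{e:obs} and \eqref{e:law}, because $r=\hat x$ and the features vanish there. At this point $A_{\mathrm L}=-\sqrt3\,\hat x<-1$, so the second reading in Remark~\ref{rem:cancel} is satisfied too. Each of these solutions stays in a compact set, yet its constant error is arbitrarily large for large $\ell$. Hence no choice of leakage rates gives an ultimate bound independent of $\mathcal K$.

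Second, take $h(x)=x$, $M=1$, $\lambda=2$, $\phi_{\mathrm a}=1$, and $\phi_{\mathrm s}=0$. With $w=W_{\mathrm a}$,
\[
\dot e=-2e-w,\qquad \dot w=-\gamma e/K(w)-\sigma_{\mathrm a}w .
\]
Given $w_0\ne0$, choose $\sigma_{\mathrm a}=\gamma/(2K(w_0))$. Then $(e,w)=(-w_0/2,w_0)$ is an equilibrium with nonzero error, although $\delta=0$. So \eqref{e:sharp} requires a condition on the leakage rates even for a constant metric.

\section{Conclusion}
Under the assumptions of \citet{taheri}, including their compact operating set, we derived the boundedness theorem for their observer from three scalar inequalities. Completing a square controls the sensor weights, leakage controls the actuator weights, and contraction controls the state error. A weighted sum of these gives UUB and exponential convergence to a residual set for all positive leakage rates. For large rates, the state inequality also yields the original Bregman estimate.

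\end{document}
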